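\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\ceff}{c_{\rm eff}}
\newcommand{\seff}{\mathfrak{s}_{\rm eff}}

\begin{document}

\title{Shannon entropy of the measurement record and stereographic projection:
A short proof of the $c$-effective and $g$-effective theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give one short proof of both monotonicity theorems of Patil and Ludwig for
weakly measured critical systems: the strict decrease of the effective central
charge, $\ceff<c$, and the monotonic decrease of the effective boundary entropy
$\ln g_{\rm eff}$. In stereographic coordinates, shrinking a measured sphere or
circle weakens the measurement everywhere except at the point of tangency. The
field at that point therefore becomes harder to infer. By the
information--estimation identity, this says that the Shannon entropy of the
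record is concave in the volume, and both theorems follow. The proof uses no
stress-energy tensor and no replica correlation functions. In particular it
does without Zamolodchikov's differential equation and the Friedan--Konechny
gradient formula, on which the existing proofs rest.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Measurements can drive a critical system to a new fixed point, at which the
randomness of the outcomes governs the long-distance physics. Because the
outcomes are weighted by Born's or Bayes' rule, such problems are described by
replica theories in the limit $R\to1$~\cite{JYVL,BCA,NJ}. For weak measurements
of a scalar primary field $\varphi$ of dimension $X$, in a $2D$ conformal field
theory (CFT) $S_*$ with central charge $c$, the replica action is
\begin{equation}\label{action}
-\mathbb S=-\sum_{a=1}^R S_*^{(a)}
+\Delta\int_M d^dx\sum_{a\neq b}\varphi^{(a)}\varphi^{(b)} .
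\end{equation}
Here $\Delta>0$ is the measurement strength and $M$ is the measured region, of
dimension $d$. The case $d=2$ describes a monitored classical critical
system~\cite{NJ}. The case $d=1$, with $M$ a time-slice, describes a measured
quantum critical ground state~\cite{GWA,PL24}. We take $\Delta$ to be relevant
under the renormalization group (RG),
\begin{equation}
y:=d-2X>0 .
\end{equation}

In both cases we let $M$ be a round $d$-sphere of radius $r$ and volume $V$.
For $d=1$ it is the circle $\tau=0$, of length $V=L$, on an infinite cylinder
with the conformal vacuum at both ends. Let $Z_R$ be the partition function of
Eq.~\eqref{action} and $Z_*$ that of $S_*$. The one quantity we study is
\begin{equation}\label{defD}
D(V):=\frac{d\ln z_R}{dR}\Big|_{R=1},\qquad z_R:=\frac{Z_R}{Z_*^R}.
\end{equation}
Up to an extensive term, $-D$ is the Shannon entropy of the measurement record.

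For $d=2$, the effective central charge is
$\ceff=dc(R)/dR|_{R=1}$~\cite{Zabalo,NJ}, where $c(R)$ is the infrared central
charge of Eq.~\eqref{action}. We read it off from the conformal
anomaly~\cite{CP,Cardy}: on a large sphere, a theory with infrared central
charge $c'$ has $\ln Z={\rm const}\cdot V+\frac{c'}{6}\ln V+o(\ln V)$. Applied
to $Z_R$ and $Z_*$, this gives
\begin{equation}\label{IR}
D(V)=\alpha V+\frac{\ceff-c}{6}\ln V+o(\ln V),
\end{equation}
with $\alpha$ non-universal. For $d=1$, the running effective boundary entropy
is~\cite{PL}
\begin{equation}\label{defs}
\seff(L):=\Big(1-L\frac{d}{dL}\Big)D(L).
\end{equation}
It interpolates between $0$ at $L\to0$ and the effective Affleck--Ludwig
entropy $\ln g_{\rm eff}$~\cite{AL,PL24} at $L\to\infty$.

Patil and Ludwig~\cite{PL} established the following two results.

\medskip\noindent
\textbf{$c$-effective theorem} ($d=2$, $X<1$). $\ceff<c$.

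\medskip\noindent
\textbf{$g$-effective theorem} ($d=1$, $X<1/2$). $\seff(L)$ decreases with $L$,
and $\ln g_{\rm eff}<0$. Equivalently, the Shannon entropy of the record is
concave in $L$.
\medskip

They derive the first from Zamolodchikov's differential equation~\cite{Zam}.
For the second they fold the defect into a boundary and invoke the gradient
formula of Friedan and Konechny~\cite{FK}. In each case they compute the trace
of the stress-energy tensor, expand its two-point function in replica indices,
and recognize an averaged square at first order in $R-1$. Their recent
extension to flows between measured fixed points~\cite{PL26} follows the same
route. Reference~\cite{PL} asks whether there is an information-theoretic
proof.

In this work we give such a proof. We show that
\begin{equation}\label{convex}
D(V)\ \text{is strictly convex in}\ V
\end{equation}
by one argument for $d=1$ and $d=2$, and read off both theorems. The slope
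$dD/dV$ measures how well $\varphi$ at one point can be inferred from the
record. A larger sphere is conformally equivalent to a more strongly measured
one, with the strength at that point unchanged. Since more data can only
improve the inference, the slope increases.

Several ingredients are known. The Gaussian representation of
Eq.~\eqref{action} is that of Refs.~\cite{NJ,PL}. The two derivative identities
we need are forms of results of Guo, Shamai and Verd\'u~\cite{GSV} and of
Payar\'o and Palomar~\cite{PP}, and are close to the Griffiths inequalities on
the Nishimori line~\cite{MNC}; we prove them in App.~\ref{appA}. Trading a Weyl
transformation for a position-dependent coupling is
standard~\cite{Osborn,KS}, and one-point functions on the sphere were proposed
as $c$-functions by Cardy~\cite{Cardy}. The closest arguments are those of
Cuomo, Komargodski and Raviv-Moshe~\cite{CKR} and of Shachar, Sinha and
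Smolkin~\cite{SSS} for unitary defects. They obtain the counterparts of our
Eq.~\eqref{second} from second-order Ward identities for a dilaton, and fix the
sign by reflection positivity. What we add is the direct comparison of two radii
at the point of tangency, which makes the sign a case of data processing.

We work at the level of rigor of Ref.~\cite{PL}, and in the same setting.

\medskip\centerline{\bf Assumptions}
\begin{enumerate}
\item \emph{No counterterms.} Equation~\eqref{action} needs no additive
renormalization by operators other than the identity. It thus reduces to
decoupled copies of $S_*$ at distances much below $\Delta^{-1/y}$, and it
inherits their Weyl covariance up to local $c$-number terms. (The formula for
the trace of the stress-energy tensor in Ref.~\cite{PL} is the infinitesimal
form of this covariance. See also App.~\ref{appB}.)
\item \emph{Reality.} $S_*$ and $\varphi$ are real, so that measurement records
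have positive weight and conditional correlation functions are real.
\item \emph{Limits.} The derivative at $R=1$ commutes with the ultraviolet and
infrared limits, as already used in and below Eqs.~\eqref{IR} and \eqref{defs}.
As $r\to\infty$, correlation functions at fixed separation tend to those of the
infinite system.
\end{enumerate}

In Sec.~\ref{secC} we prove Eq.~\eqref{convex} and deduce the $c$-effective
theorem. In Sec.~\ref{secG} we deduce the $g$-effective theorem.

\section{The $c$-effective theorem}\label{secC}

We keep $d\in\{1,2\}$ general until the last part of this section, and allow the
strength $\Delta(x)$ to depend on position. The measurement record is
\begin{equation}
h(x)=2\Delta(x)\varphi(x)+\text{noise},
\end{equation}
where the noise is Gaussian and white, with variance $2\Delta(x)$. We write
$\langle\cdots\rangle_h$ for the expectation conditioned on $h$, and an overbar
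for the average over $h$. Define
\begin{align}
q(x)&:=\overline{\langle\varphi(x)\rangle_h^2},\\
G(x,x')&:=\overline{\big(\langle\varphi(x)\varphi(x')\rangle_h
-\langle\varphi(x)\rangle_h\langle\varphi(x')\rangle_h\big)^2}.
\end{align}
The best estimate of $\varphi(x)$ given $h$ has mean squared error
$\langle\varphi(x)^2\rangle_*-q(x)$, so $q$ measures how much has been learned
about $\varphi(x)$. A Gaussian integration by parts (App.~\ref{appA}) gives
\begin{equation}\label{ids}
\frac{\delta D}{\delta\Delta(x)}=q(x),\qquad
\frac{\delta q(x)}{\delta\Delta(x')}=2G(x,x')\ge0 .
\end{equation}
The second relation says that measuring more strongly anywhere improves the
estimate everywhere. On the sphere of radius $r$ with constant $\Delta$, the
value of $q$ is the same at all points, and we call it $q_r$.

\medskip\noindent\emph{(i) The slope of $D$ is given by $q_r$.}
By Assumption~1 and dimensional analysis,
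\[
D=Vf(\Delta)+F(\Delta V^{y/d}),
\]
where only the $c$-number $f$ depends on the cutoff. The operator
$V\partial_V-\frac yd\Delta\partial_\Delta$ annihilates the second term, and
$\partial_\Delta D=Vq_r$ by Eq.~\eqref{ids}. Hence
\begin{equation}\label{slope}
\frac{dD}{dV}=\frac{y\Delta}{d}\,q_r+\text{const},
\end{equation}
where the constant, $f-\frac yd\Delta f'$, does not depend on $r$.

\medskip\noindent\emph{(ii) A smaller sphere is a more weakly measured plane.}
Project $M$ stereographically onto its tangent space $\mathbb R^d$ at a point
$x=0$. Its metric becomes $\Omega_r^2\,dx^2$, with
\begin{equation}
\Omega_r(x)=\Big(1+\frac{x^2}{4r^2}\Big)^{-1}.
\end{equation}
For $d=1$ this is the restriction to $\tau=0$ of the conformal map
$z=2r\tan[(s+i\tau)/2r]$ from the cylinder to the plane, where $s$ is arc
length along $M$. In both cases the field on $M$ equals $\Omega_r^{-X}$ times
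the field of the flat CFT, whose distribution does not involve $r$. The volume
element is $\Omega_r^d\,d^dx$. So Eq.~\eqref{action} becomes the flat problem
with strength
\begin{equation}\label{profile}
\Delta_r(x)=\Delta\,\Omega_r(x)^{y}.
\end{equation}
At the point of tangency $\Omega_r(0)=1$, so the field, the strength and the
cutoff are all unchanged there. Consequently $q_r$ equals the value of $q(0)$ in
flat space with strength $\Delta_r(x)$.

\medskip\noindent\emph{(iii) Comparison of radii.}
At every $x\neq0$, the strength $\Delta_r(x)$ increases with $r$. By
Eq.~\eqref{ids} so does $q_r$, and by Eq.~\eqref{slope} $D$ is convex.

To see that the convexity is strict, let $G_r(x)$ denote $G(0,x)$ in flat space
with strength $\Delta_r$. We have
$\partial_r\Delta_r=y\Delta\,x^2\,\Omega_r^{y+1}/2r^3$ and $dr/dV=r/(Vd)$. The
chain rule applied to Eq.~\eqref{slope} therefore gives
\begin{equation}\label{second}
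\frac{d^2D}{dV^2}=\frac{y^2\Delta^2}{d^2\,Vr^2}
\int d^dx\;x^2\,\Omega_r^{y+1}\,G_r(x).
\end{equation}
By Assumption~1, as $x\to0$ the function $G_r(x)$ approaches the square of the
unmeasured correlation function, which is proportional to $|x|^{-4X}$. The
integral is thus strictly positive, and it converges at $x=0$ because
$4X<2d\le d+2$. This proves Eq.~\eqref{convex}.

\medskip
Now set $d=2$, so that $V=4\pi r^2$. By Eq.~\eqref{second}, Assumption~3 and
Fatou's lemma,
\begin{equation}\label{kappa}
\liminf_{V\to\infty}V^2\frac{d^2D}{dV^2}\ \ge\ \kappa_*:=
\pi y^2\Delta^2\!\int d^2x\,x^2G_\infty(x).
\end{equation}
Here $G_\infty$ belongs to the uniformly measured plane, and $\kappa_*>0$ by the
same short-distance behavior. For any $\kappa<\kappa_*$, the function
\[
H(V):=D(V)-\alpha V+\kappa\ln V
\]
is then convex at large $V$. By Eq.~\eqref{IR},
\[
H(V)=\Big(\frac{\ceff-c}{6}+\kappa\Big)\ln V+o(\ln V).
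\]
A convex function that is $o(V)$ is non-increasing, so the coefficient of
$\ln V$ cannot be positive. Hence $c-\ceff\ge6\kappa_*>0$, and
\begin{equation}
\boxed{\ceff<c.}
\end{equation}

Although the theorem does not require it, the sum rule of Ref.~\cite{PL} also
follows whenever $r\to\infty$ may be taken under the integral in
Eq.~\eqref{second}. In that case $H$ is concave at large $V$ for
$\kappa>\kappa_*$, which gives the opposite bound. Thus
\begin{equation}\label{sumrule}
c-\ceff=6\kappa_*=48\pi^2\Delta^2(1-X)^2\!\int_0^\infty\! d\rho\,\rho^3G_\infty(\rho).
\end{equation}
Truncating this integral gives the decreasing effective $C$-function of
Ref.~\cite{PL}.

\section{The $g$-effective theorem}\label{secG}

Set $d=1$ and $V=L$. Differentiating Eq.~\eqref{defs} and using
Eq.~\eqref{convex}, we find
\begin{equation}\label{gthm}
\boxed{\frac{d\seff(L)}{d\ln L}=-L^2\frac{d^2D}{dL^2}<0.}
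\end{equation}
Since $\seff(L\to0)=0$, it follows that $\ln g_{\rm eff}<0$. Since the Shannon
entropy is $-D$ plus a term linear in $L$, it is strictly concave. This proves
the theorem.

As a check, we return to the circle in Eq.~\eqref{second}. With
$x=2r\tan(\pi s/L)$ we have $ds=\Omega_r\,dx$,
$x^2\Omega_r=4r^2\sin^2(\pi s/L)$ and $G_r(x)=\Omega_r^{2X}G(0,s)$. Hence
\begin{equation}\label{gradient}
\frac{d\seff}{d\ln L}=-4L\Delta^2(1-2X)^2\!\int_0^L\! ds\,
\sin^2\!\Big(\frac{\pi s}{L}\Big)G(0,s).
\end{equation}
This agrees, including the prefactor, with the formula that Ref.~\cite{PL}
obtains from the Friedan--Konechny theorem.

\section{Discussion and Outlook}

We have obtained both theorems from a single fact: the field at a point is
easier to infer on a larger sphere. Conformal symmetry enters through one change
of coordinates, and the replica index only through the definition of $D$.
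Relevance of the measurement is the condition $y>0$, under which the strength in
Eq.~\eqref{profile} grows with $r$.

The conditional statements about the limit $R\to0$ in Ref.~\cite{PL} use the two
theorems only as inputs, and are unaffected.

Equation~\eqref{ids} holds at any measurement strength. We therefore expect the
same comparison to cover the flows of Ref.~\cite{PL26}, which start at a fixed
point with $\Delta_c>0$. There one would use the strength
$\Delta_c+\lambda\Omega_r^y$, with $y$ the RG eigenvalue at that fixed point.
The sign of $\lambda$ enters once in step~(i) and once in step~(iii), and so
drops out. We have not analyzed the cutoff terms at such fixed points, and do
not claim this extension here.

\appendix

\section{The measurement record and its derivatives}\label{appA}

Divide $M$ into cells $i$ of size $\epsilon$. Let $\varphi_i$ be the regularized
field in cell $i$, and put $t_i=\int_i d^dx\,\Delta(x)$. The interaction in
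Eq.~\eqref{action} is then
$\sum_it_i\sum_{a\ne b}\varphi_i^{(a)}\varphi_i^{(b)}$. For $d=1$ the
$\varphi_i$ are commuting observables, and $\langle\cdots\rangle_*$ is the
ground-state expectation.

Let $Q(h)$ be the density of independent centered Gaussians $h_i$ with variances
$2t_i$, and define
\begin{equation}
w:=\exp\sum_i(h_i\varphi_i-t_i\varphi_i^2),\qquad
\Lambda(h):=\langle w\rangle_* .
\end{equation}
The Gaussian average of $\prod_aw^{(a)}$ is the exponential of the interaction.
Therefore $z_R=\int dh\,Q\Lambda^R$, which is also the continuation in $R$ used
in Ref.~\cite{PL}. Since $z_1=1$,
\begin{equation}\label{KL}
D=\int dh\,Q\,\Lambda\ln\Lambda .
\end{equation}
Completing the square shows that $Qw$ is the density of
$h_i=2t_i\varphi_i+\text{noise}$ at fixed $\varphi$. So $P=Q\Lambda$ is the
distribution of the record, and Bayes' rule gives
$\langle O\rangle_h=\langle Ow\rangle_*/\Lambda$. Equation~\eqref{KL} is the
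relative entropy of $P$ with respect to pure noise. The Shannon entropy of $P$
is $-D-\overline{\ln Q}$, and $\overline{\ln Q}$ is a sum of single-cell terms.

To prove Eq.~\eqref{ids}, fix a cell $j$. Write a prime for
$\partial/\partial h_j$, and let
$\mathcal L=\partial/\partial t_j+\partial^2/\partial h_j^2$. The Gaussian obeys
$\partial Q/\partial t_j=Q''$, so two integrations by parts give
\begin{equation}\label{heat}
\frac{\partial}{\partial t_j}\int dh\,Q\,\Phi=\int dh\,Q\,\mathcal L\Phi .
\end{equation}
For the two functions $\Phi(h,t)$ below, the integrands are $P$ times
polynomials in $h$, $\ln\Lambda$ and conditional moments. There are thus no
boundary terms when the $\varphi_i$ have finite moments.

By inspection $\mathcal Lw=0$. Hence $\mathcal L$ annihilates both $\Lambda$ and
$u:=\langle\varphi_iw\rangle_*$. When $\mathcal L$ acts on a function of
$\Lambda$ and $u$, only the second derivatives of that function survive:
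\begin{align}
\mathcal L(\Lambda\ln\Lambda)&=\frac{(\Lambda')^2}{\Lambda}
=\Lambda\langle\varphi_j\rangle_h^2,\\
\mathcal L\Big(\frac{u^2}{\Lambda}\Big)&=2\Lambda\Big[\Big(\frac u\Lambda\Big)'\Big]^2\nonumber\\
&=2\Lambda\big(\langle\varphi_i\varphi_j\rangle_h
-\langle\varphi_i\rangle_h\langle\varphi_j\rangle_h\big)^2 .
\end{align}
Since $q_i=\int dh\,Q\,u^2/\Lambda$, Eq.~\eqref{heat} yields
$\partial D/\partial t_j=q_j$ and $\partial q_i/\partial t_j=2G_{ij}$. This is
Eq.~\eqref{ids}.

The monotonicity of $q$ can also be seen without calculation. Because
$w(h,t)\,w(\tilde h,\tilde t)=w(h+\tilde h,t+\tilde t)$, a measurement of
strength $t+\tilde t$ is equivalent to two independent measurements of strengths
$t$ and $\tilde t$. Discarding $\tilde h$ replaces
$\langle\varphi_i\rangle_{h,\tilde h}$ by its conditional mean
$\langle\varphi_i\rangle_h$. By Jensen's inequality this cannot increase the
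mean square.

\section{Cutoff-dependent terms}\label{appB}

Here we check by power counting that curvature and a varying $\Delta(x)$
introduce no counterterms beyond those for constant $\Delta$ in flat space. We
take the conformal weights to be non-negative, as they are in any unitary $S_*$.
The anomaly of $S_*$ itself cancels in the ratio $z_R$.

Consider a local term with $n\ge1$ factors of $\Delta$, an operator $O$ of
dimension $X_O$, and $k$ derivatives acting on $\Delta$ or on the metric. Its
coefficient scales as
\[
\epsilon^{\,ny+k+X_O-d}.
\]
If $k\ge1$, then $k+X_O\ge d$. This is immediate for $d=1$. For $d=2$, rotation
invariance requires either $k\ge2$, or that $O$ be a vector, with $X_O\ge1$. The
exponent is thus at least $ny>0$, and these terms vanish as $\epsilon\to0$.

If $k=0$, Assumption~1 leaves only the identity operator. It contributes
$\int d^dx\,f(\Delta(x))$ to $D$. (If $ny=d$, we include in $f$ the term
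$\Delta^n\ln(\epsilon\Delta^{1/y})$.) This is the form used in step~(i). The
resulting contribution to $q(0)$ is $f'(\Delta(0))$, which depends only on the
strength and the cutoff at $x=0$. It is therefore the same on the sphere and in
the plane, for every $r$, as used in step~(ii).

Finally, Ref.~\cite{PL} allows the action to contain an additional term
$(R-1)\gamma\int_M\sum_a\chi^{(a)}$, with $\chi$ a relevant scalar field. At
$R=1$ the theory is the unperturbed CFT, so this term changes $D$ by exactly
$\gamma\int_M\langle\chi\rangle_*$. That vanishes for any primary other than the
identity, and is proportional to $V$ for the identity. Both theorems are
therefore unchanged.

\end{document}
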